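# On the Trade-off between Samples and Evaluation Queries in Estimating the Effective Support Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\epsilon$-effective support size of a distribution counts the elements needed to cover all but $\epsilon$ of its probability mass. Goldreich showed that it can be approximated very efficiently using samples and an evaluation oracle, and asked which crude approximations can be obtained from samples alone. We determine the trade-off between these two resources, for sufficiently crude approximations.

Specifically, let $0\le\epsilon_1<\epsilon_2\le 1/2$ and $\delta=\epsilon_2-\epsilon_1$, and consider $f$-factor approximation of the $[\epsilon_1,\epsilon_2]$-effective support size, given an upper bound $n$ on the $\epsilon_1$-effective support size. For $C\cdot(\epsilon_2/\delta)^2\le f\le n/2$ and any budget of at least $C\cdot\epsilon_2/\delta^2$ samples, where $C$ is a universal constant, we prove lower and upper bounds on the number of evaluation queries. These bounds match up to constant factors in the two resources.

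In particular, suppose that $\epsilon_2/\epsilon_1$ is a constant, that $f$ and $m=n/f$ exceed a suitable constant, and that $q$ is at most a small constant fraction of $\min(1/\epsilon_2,m)$. Then the sample complexity with $q$ queries is $\Theta(m/(\epsilon_2\cdot(q+\log m)))$. We also answer Goldreich's question: for fixed thresholds and $c\in(0,1)$, an $n^c$-factor approximation over the domain $[n]$ without queries has sample complexity $\Theta(n^{1-c}/\log n)$.

**Organization.** Section 1.1 poses the question and Section 1.2 states the answer (Theorem 1.3). The proofs are outlined in Section 1.3, related work is reviewed in Section 1.4, and notation is fixed in Section 1.5. Sections 2 and 3, which prove the upper and lower bounds, can be read independently.

## 1 Introduction

No finite sample can certify an upper bound on the support size of a distribution, since a negligible amount of mass may be spread over any number of elements. The effective support size avoids this difficulty by allowing a small amount of mass to be ignored. We follow the framework of Goldreich [7], but count samples and evaluation queries separately.

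**Definition 1.1** (effective support size): *For a discrete distribution $\mathcal D$ and $\epsilon\in[0,1)$, let $\mathtt{ess}_\epsilon(\mathcal D)$ be the least size of a set $H$ satisfying $\mathcal D(H)\ge1-\epsilon$. Any number in $[\mathtt{ess}_{\epsilon_2}(\mathcal D),\,f\cdot\mathtt{ess}_{\epsilon_1}(\mathcal D)]$ is called an $f$-factor approximation of the $[\epsilon_1,\epsilon_2]$-effective support size of $\mathcal D$.*

By [7, Obs. 1.4], this agrees with the definition in terms of total variation distance.

**Definition 1.2** (approximators with two budgets): *An $(s,q)$-algorithm takes at most $s$ samples of $\mathcal D$, and obtains the value $\mathcal D(i)$ for at most $q$ adaptively chosen elements $i$ of its sample. It is an $f$-factor approximator for a class of distributions if, for each $\mathcal D$ in the class, it outputs an $f$-factor approximation of the $[\epsilon_1,\epsilon_2]$-effective support size with probability at least $2/3$.*

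As in [7], confining the queries to sampled elements loses no generality when the domain is unbounded. Indeed, once the support is placed at random in a huge domain, all other queries are answered by zero with high probability.

### 1.1 Between two extremes

Two extreme settings have been studied. In the first, every sample may be evaluated. For a constant $\beta>1$ and the interval $[\epsilon,\beta\epsilon]$, Goldreich [7, Thm. 1.9] gave several approximators, the cheapest of which uses $O(1/\epsilon)$ samples and queries. Narayanan and Tětek [9] then obtained a constant approximation factor at this cost, and resolved [7, Open Problem 1.10].

In the second setting there are no queries. Building on [11], Goldreich showed that, for small $c$ and the interval $[0,0.04]$, a $0.04n^c$-factor approximation over $[n]$ requires $\Omega(n^{1-3\sqrt c})$ samples [7, Cor. 1.7]. He asked for which $c,c'\in(0,0.5)$ a factor of $n^c$ can be obtained from $n^{0.5+c'}$ samples [7, Open Problem 1.8].

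The evaluation oracle is thus responsible for the efficiency of the known algorithms. It is also the less natural of the two oracles in the application that motivated them (see [7, Sec. 1.6]). We therefore ask how far these algorithms can be improved in their use of it: *how many evaluation queries can be saved by taking more samples and settling for a cruder approximation?*

### 1.2 Our main results

Throughout the rest of the paper, $0\le\epsilon_1<\epsilon_2\le1/2$, and
$$\epsilon=\epsilon_2,\qquad \delta=\epsilon_2-\epsilon_1,\qquad b=\epsilon/\delta .$$
Let $\mathcal C_n$ be the class of distributions satisfying $\mathtt{ess}_{\epsilon_1}(\mathcal D)\le n$. The answer depends on $n$ and $f$ only through $m=n/f$. For a sample budget $s$, define
$$u=\min\left(1,\frac ms\right),\qquad L=\ln\left(2+\frac{\delta^2s}{u}\right),\qquad v=\min\left(\epsilon,\frac m{sL}\right),$$
$$q^*(s,m)=\frac{\min\big(u^2,\ (u+\epsilon)\cdot v\big)}{\delta^2}.\tag{1}$$

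**Theorem 1.3** (the trade-off): *There are universal constants $C_0,c_0>0$ such that the following holds whenever $f\ge C_0b^2$, $m=n/f\ge2$, and $s\ge C_0\epsilon/\delta^2$.*

1. *If $s\le c_0m/(\delta\ln m)$, then the least $q$ for which some $(s,q)$-algorithm is an $f$-factor approximator for $\mathcal C_n$ is $\Theta(q^*(s,m))$.*
2. *If $s\ge C_0m/(\delta\ln m)$, then some $(s,0)$-algorithm is an $f$-factor approximator for $\mathcal C_n$.*

*The lower bound in Part 1 needs only $f\ge C_0b$, and it holds even for the distributions in $\mathcal C_n$ that are over $[\lfloor bn\rfloor]$.*

The bound is simplest in the setting of [7, Thm. 1.9].

**Corollary 1.4** (thresholds with a constant ratio): *Fix $\beta>1$, let $\epsilon_2=\beta\epsilon_1\le1/2$, and allow all constants to depend on $\beta$. Suppose that $f$ and $m=n/f$ exceed a sufficiently large constant, and that $q$ is at most a sufficiently small constant times $\min(1/\epsilon,m)$. Then the optimal sample complexity of an $f$-factor approximator for $\mathcal C_n$ that makes at most $q$ queries is*
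$$\Theta\left(\frac{m}{\epsilon\cdot(q+\log m)}\right).$$

Hence, the $O(1/\epsilon)$ queries of [7, 9] cannot be reduced at a moderate price. For $m\ge1/\epsilon$, cutting them by a large constant factor raises the sample complexity from $O(1/\epsilon)$ to $\Omega(m/\log m)$. At the other end, the first $\log m$ queries save at most a constant factor in samples.

**Corollary 1.5** (answering Open Problem 1.8 of [7]): *Fix $0\le\epsilon_1<\epsilon_2\le1/2$ and $c\in(0,1)$. Without evaluation queries, the sample complexity of $n^c$-factor approximation for distributions over $[n]$ is $\Theta(n^{1-c}/\log n)$. In particular, $n^{0.5+c'}$ samples suffice for all large $n$ if and only if $c+c'\ge0.5$.*

When the thresholds are close to one another, the trade-off has several phases. For example, suppose that $s\ge m$ and $\delta\ge m^{-1/3}$, and let $\rho=m/(\delta s)$. In the range of Part 1 we then have $L=\Theta(\log m)$, and the theorem reads as follows.

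| Range | Optimal number of queries | An optimal method |
|---|---|---|
| $\rho\le b/L$ | $\Theta(\rho^2)$ | query elements seen twice |
| $b/L\le\rho\le b$ | $\Theta(b\rho/L)$ | query elements seen once, to correct a polynomial estimator |
| $b\le\rho\le bL$ | $\Theta(\rho^2/L)$ | the same |
| $\rho\ge bL$ | $\Theta(b\rho)$ | query elements seen once |

All four ranges occur when $b\gg\log^2m$ and $\epsilon\ll1/\log m$. We do not determine the trade-off for finer approximations.

**Open Problem 1.6** (small factors): *What is the trade-off when $1\le f<C_0b^2$?*

### 1.3 Techniques

The heart of the problem is to distinguish two cases. In one, $m$ elements cover all but $\epsilon-\delta$ of the mass. In the other, mass $\epsilon$ resides on very light elements. Light elements appear in the sample as *singletons* (i.e., exactly once), but the $m$ heavy elements may also produce about $us$ singletons. We must estimate their contribution up to an error of $\delta s$.

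**The algorithms.** We use three methods.

- Evaluating random singletons determines how many of them are light. This takes $O((u+\epsilon)\epsilon/\delta^2)$ queries.
- Evaluating random *doubletons* (elements seen exactly twice) lets us predict the number of heavy singletons. Light elements rarely repeat, so they do not dilute these queries. For $u\le\epsilon$, this takes $O(u^2/\delta^2)$ queries.
- A polynomial estimator of degree $\Theta(L)$ accounts, without queries, for most of the contribution of elements that are heavier than $1/(sL)$. Using queries only to remove its bias takes $O((u+\epsilon)v/\delta^2)$ queries.

All three methods estimate the same quantity, and all three estimates are monotone in a scale parameter. Monotonicity lets us search for the right scale with no overhead (cf. [7, Footnote 11]).

**The lower bound.** Moment matching gives two random distributions whose samples look alike. However, the usual constructions use different probability values in the two cases, so evaluating a single element may reveal the answer. We add three ingredients.

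First, we use a moment-matching perturbation with rapidly decaying weights, and apply it on top of a common base. Second, we add *decoys*, which dilute the perturbation among the elements seen $j$ times, for all $j$ simultaneously. The cases $j=1$ and $j\ge2$ yield the two terms of Eq. (1).

The third ingredient concerns normalization, which cannot be ignored because the oracle returns exact values. The leftover mass is placed on a single element, which the algorithm can find and evaluate. We blur its value by random mass that the sample misses.

### 1.4 Wider context

Evaluation oracles were studied for other distribution problems in [2, 4, 10]. Estimating unseen mass by counting singletons goes back to Good [8]. The $n/\log n$ complexity of support size estimation is due to Valiant and Valiant [12], and our use of Chebyshev polynomials and moment matching follows Wu and Yang [14]. Masking collisions by elements of probability about $1/s$ is familiar from lower bounds for closeness testing (see [13]). Eden *et al.* [5] combine Chebyshev estimators with approximate probabilities, in a model that supplies these for every sample.

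For the query-free problem, the strongest explicit lower bound that we know, besides [7, Cor. 1.7], follows from [3, Thm. 2.4], which is derived from [14]. It gives $\Omega(n^{1-2c}/\log n)$ for a factor of $n^c$ with $c<1/4$.

Following Ferreira Pinto Jr. and Harms [6], the sample complexity of non-tolerant testing of support size $n$ was shown to be $\Theta(n/(\epsilon\log n))$ by Wang [15] and by Bao, Gao and Yao [1]. In particular, the case $\epsilon_1=0$ of Part 2 of Theorem 1.3 follows from [15, Thm. 1.2]. We know of no earlier bounds for the effective support size that interpolate between the two extremes.

### 1.5 Conventions and notations

We use Poissonized samples. If $\mathrm{Poi}(s)$ samples are taken, then element $i$ appears $N_i\sim\mathrm{Poi}(\lambda_i)$ times, independently of the other elements, where $\lambda_i=s\cdot\mathcal D(i)$ is its *rate*. Sums over $i$ range over the support. We write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$.

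The letter $C$ denotes a sufficiently large universal constant, chosen last in each proof. We call the budget $s$ *short* if
$$C\epsilon/\delta^2\le s\le\frac{m}{\delta\ln(2+m)}.\tag{2}$$
For a short budget,
$$C\le\delta s\le m/L,\qquad L\le\ln(2+\delta s),\qquad \delta\le u,\qquad\delta\le v\le2u.\tag{3}$$
Indeed, Eq. (2) forces $m$ to be large and gives $\delta s\le m$, so $u\ge\delta$. Hence $\ln2\le L\le\ln(2+\delta s)\le\ln(2+m)$, and the rest follows. Note also that changing $s$ or $m$ by a constant factor changes each of $u,L,v$ and $q^*$ by at most a constant factor.

## 2 Algorithms

Let $\psi_\theta(y)=\theta/(\theta+y)$, which serves as a soft indicator of the condition $y\le\theta$. We first approximate it by a polynomial.

**Lemma 2.1** (a polynomial estimator): *For every integer $k\ge2$ and real $x\ge4/k$, there are a polynomial $P$ and a function $g:\{0,1,2,\ldots\}\to[-e^k,e^k]$, with $g(0)=0$ and $g(1)=1$, such that for all $\lambda\ge0$,*
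$$\mathrm E[g(\mathrm{Poi}(\lambda))]=\lambda e^{-\lambda}P(\lambda)\quad\text{and}\quad|P(\lambda)-\psi_x(\lambda)|\le\frac{16}{kx}\cdot e^{\lambda/2}\,\psi_x(\lambda)\min(\lambda/x,1).$$

**Proof:** Let $W(\lambda)=T_k(1-\lambda/(2k))$, where $T_k$ is the Chebyshev polynomial of degree $k$. The Taylor expansion of $T_k$ at 1 gives $W(-y)=\sum_jc_jy^j$, where $c_0=1$ and
$$\frac{c_{j+1}}{c_j}=\frac{k^2-j^2}{k(2j+1)(2j+2)}\qquad(0\le j\le k).$$
Hence $0\le c_j\le k^j/(2j)!$. Since these ratios decrease, $c_{j+l}\le c_jc_l$. Define
$$P(\lambda)=\frac{x}{x+\lambda}\cdot\frac{W(-x)-W(\lambda)}{W(-x)-1}=\sum_jp_j\lambda^j,\qquad\text{where}\quad p_j=(-1)^j\,\frac{\sum_{l\ge1}c_{j+l}x^l}{\sum_{l\ge1}c_lx^l}.$$
Then $p_0=1$ and $|p_j|\le c_j$. Setting $g(j+1)=(j+1)!\cdot p_j$ gives the stated expectation, and $|g(j+1)|\le k^j(j+1)!/(2j)!\le k^j/j!\le e^k$.

Next, $P(\lambda)-\psi_x(\lambda)=\psi_x(\lambda)\cdot\frac{1-W(\lambda)}{W(-x)-1}$. The denominator is at least $c_2x^2\ge k^2x^2/32$, whereas
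$$|1-W(\lambda)|\le e^{\lambda/2}\min(2,k\lambda/2)\le e^{\lambda/2}\cdot\frac{kx}2\cdot\min(1,\lambda/x).$$
For $\lambda\le4k$, the first inequality holds because $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$. For $\lambda>4k$, it holds because $|W(\lambda)|\le(\lambda/k)^k\le e^{\lambda/2}$. ■

**Theorem 2.2** (the upper bound): *Suppose that $f\ge Cb^2$, $m=n/f\ge2$, and $s\ge C\epsilon/\delta^2$. If $s$ is short, then $\mathcal C_n$ has an $f$-factor approximator that uses at most $2s$ samples and $O(q^*(s,m))$ queries. If $s\ge Cm/(\delta\ln m)$, then it has one that uses at most $2s$ samples and no queries.*

**Proof:** We take $\mathrm{Poi}(s)$ samples, and give up if this number exceeds $2s$, which happens with probability at most $1/s$. Let $F_j$ be the number of elements seen exactly $j$ times. For $\theta>0$, define
$$R(\theta)=\sum_{i:N_i\ge2}N_i\,\psi_\theta(N_i),\qquad\Phi(\theta)=\mathrm E\Big[R(\theta)+\sum_{i:N_i=1}\psi_\theta(\lambda_i)\Big].$$
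Our aim is to estimate $\Phi(\theta)$. Note that computing $R(\theta)$ requires no queries. Let $\phi_\theta(\lambda)$ denote the contribution to $\Phi(\theta)$ of an element of rate $\lambda$.

**Claim 2.2.1** (the contribution of one element): $\lambda\psi_\theta(3\lambda)\le\phi_\theta(\lambda)\le\lambda\psi_\theta(\lambda)$.

Proof: Let $N\sim\mathrm{Poi}(\lambda)$. Let $X=\lambda$ if $N=0$, and $X=N+1$ otherwise. Since $j\pi_j(\lambda)=\lambda\pi_{j-1}(\lambda)$, we have $\phi_\theta(\lambda)=\lambda\cdot\mathrm E[\psi_\theta(X)]$. Now $\mathrm E[X]=\lambda e^{-\lambda}+\lambda+1-e^{-\lambda}\le3\lambda$, and $\mathrm E[1/X]\le e^{-\lambda}/\lambda+\mathrm E[1/(N+1)]=1/\lambda$. Apply Jensen's inequality to the convex decreasing function $\psi_\theta$, and to the concave increasing function $y\mapsto\psi_\theta(1/y)$. ■

*Scales.* Let $K\ge8$ be a constant to be determined, and let $f_0=30Kb^2$, so that $f\ge2f_0$. The *scales* are the numbers $t\in\{1,2,4,\ldots,2^{\lceil\log_2m\rceil}\}$. With scale $t$ we associate
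$$\theta=\frac{\delta s}{Kt},\qquad\Phi=\Phi(\theta),\qquad M=\sum_i\min(\lambda_i/\theta,1)^2.$$
Call $t$ *high* if $\mathtt{ess}_{\epsilon_1}(\mathcal D)\le t$, and *low* if $\mathtt{ess}_{\epsilon_2}(\mathcal D)>f_0t$. Let $\tau=(\epsilon-\delta/2)s$. The next claim shows that $\tau$ separates these cases by a margin that grows with $M$. This growth will pay for the variance of our estimators.

**Claim 2.2.2** (the margin): *If $t$ is high then $\Phi<\tau$, and if $t$ is low then $\Phi>\tau$. In both cases, $\Gamma\stackrel{\rm def}=|\Phi-\tau|\ge(\delta s+\theta M)/16$.*

Proof: Suppose that $t$ is high. By Claim 2.2.1, each of the (at most) $t$ heaviest elements contributes at most $\theta$. Every other element contributes at most $\lambda-\frac{\lambda^2}{\theta+\lambda}\le\lambda-\frac\theta2\min(\lambda/\theta,1)^2$, where $\lambda$ is its rate. Therefore
$$\Phi\le t\theta+\epsilon_1s-\tfrac\theta2(M-t)\le\tau-\delta s/4-\theta M/2.$$

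Suppose that $t$ is low. Every element contributes at least $\min(\lambda,\theta)/4\ge\frac\theta4\min(\lambda/\theta,1)^2$, and an element of rate above $\theta/(12b)$ contributes at least $\theta/(15b)$. If there are more than $f_0t$ elements of the latter type, then $\Phi\ge2\epsilon s$. In this case $\Phi-\tau\ge\Phi/2\ge\max(\epsilon s,\theta M/8)$.

Otherwise, the elements of rate at most $\theta/(12b)$ have total rate greater than $\epsilon s$. Each of them contributes at least $\lambda-3\lambda^2/\theta\ge(1-\frac1{3b})\lambda+\lambda^2/\theta$. Hence $\Phi\ge\epsilon s-\delta s/3+\theta M/4=\tau+\delta s/6+\theta M/4$. ■

**Algorithm 2.2.3** (the approximator): *For each scale $t$, compute an estimate $Z(\theta)$ of $\Phi(\theta)$ as described below, using the same sample and the same queries for all scales. Output $f_0t$ for the least $t$ that satisfies $Z(\theta)\le\tau$. If there is no such $t$, output $n$.*

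We say that the algorithm *errs at $t$* if $t$ is high and $Z(\theta)>\tau$, or if $t$ is low and $Z(\theta)\le\tau$. Suppose that it errs at no scale. If it outputs $f_0t$, then $t$ is not low, and either $t=1$ or $t/2$ is not high. Thus $\mathtt{ess}_{\epsilon_2}(\mathcal D)\le f_0t\le2f_0\cdot\mathtt{ess}_{\epsilon_1}(\mathcal D)$. If it outputs $n$ by default, then $m<\mathtt{ess}_{\epsilon_1}(\mathcal D)\le n$, and this output is valid too.

It remains to construct the estimates. For a high or low scale, let $r=16\Gamma/(\delta s)\ge1$. Claims 2.2.1 and 2.2.2 give
$$\theta M\le r\delta s,\qquad\Phi\le2r\epsilon s,\qquad\mathrm E[F_1]\le\sum_i\min(\lambda_i,1)\le4\Phi+M.\tag{4}$$
For the last inequality, charge the rates below $\theta$ to $4\Phi$ and the others to $M$. We also have
$$\sum_i\Pr[N_i\ge2]\le\max(1,\theta^2)\cdot M,\qquad\sum_i\mathrm E\big[(N_i\psi_\theta(N_i))^2\cdot\mathbf 1_{N_i\ge2}\big]\le2\theta^2M,\tag{5}$$
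since the respective summands are at most $\min(\lambda_i,1)^2$ and $\min(\theta^2,2\lambda_i^2)$.

*Estimates without queries.* Let $\theta^*=2^{13}/\ln(\delta s)$, which is at most 1 because $\delta s\ge C$. For a scale with $\theta\ge\theta^*$, take $g$ from Lemma 2.1 with $x=\theta$ and $k=\max(2,\lceil2^{10}/\theta\rceil)$. Set $Z(\theta)=R(\theta)+\sum_ig(N_i)$.

**Claim 2.2.4** (large $\theta$): *For a sufficiently large $K$, with probability at least $0.98$, the algorithm errs at no scale having $\theta\ge\theta^*$.*

Proof: Consider such a scale that is high or low. By Lemma 2.1 and $\lambda\psi_\theta(\lambda)\le\min(\lambda,\theta)$, the bias of $Z(\theta)$ is at most $\theta M/64\le\Gamma/4$. Write $Z(\theta)=F_1+Z'(\theta)$.

The term $F_1$ is common to all scales. With probability at least $0.99$, it deviates from its mean by at most $10\sqrt{\mathrm E[F_1]}$. By Eq. (4), $\mathrm E[F_1]\le8r\epsilon s+r\delta s\ln(\delta s)$. Since $\epsilon s\le(\delta s)^2/C$ and $\delta s\ge C$, this deviation is at most $\Gamma/4$, simultaneously at all the scales in question.

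The term $Z'(\theta)$ involves only elements with $N_i\ge2$, so by Eq. (5) its variance is $O(e^{2k}\max(1,\theta^2)M)$. Using $M\le16\Gamma/\theta$ and $\Gamma\ge\delta s/16$, it deviates from its mean by more than $\Gamma/4$ with probability
$$O\left(\frac{e^{2k}\max(\theta,1/\theta)}{\delta s}\right).$$
For $\theta\ge1$ we have $k=O(1)$ and $\theta\le\delta s/K$. For $\theta^*\le\theta<1$ we have $e^{2k}=O((\delta s)^{1/4})$. The values of $\theta$ form a geometric sequence, so these probabilities sum to $O(1/K)+O((\delta s)^{-3/4}\ln(\delta s))\le0.01$. Outside these events, $|Z(\theta)-\Phi|\le3\Gamma/4$. ■

We now fix $K$. If $s\ge Cm/(\delta\ln m)$, then $\ln(\delta s)\ge(\ln m)/2$, and every scale has $\theta\ge\delta s/(2Km)\ge\theta^*$. This proves the query-free assertion. From now on, $s$ is short.

*Estimates with queries.* For the scales with $\theta<\theta^*$, we use a statistic of the form
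$$Z^\circ(\theta)=R(\theta)+\sum_ig(N_i)+\sum_{i:N_i=j}h_\theta(\lambda_i).$$
There are three options, where $L_0$ is a sufficiently large constant.

- **Option I** is always available. It uses $j=1$, $g=0$, and $h_\theta=\psi_\theta$.
- **Option II** is available if $u\le\epsilon$. It uses $j=2$, $g(N)=\mathbf 1_{N=1}$, and $h_\theta(\lambda)=-2/(\theta+\lambda)$.
- **Option III** is available if $L\ge L_0$ and $v=m/(sL)$. It uses $j=1$, the functions $g$ and $P$ of Lemma 2.1 for $k=\lfloor L/4\rfloor$ and $x=\max(\theta^*,4/k)$, and $h_\theta=\psi_\theta-P$. By Eq. (3), $x=O(1/L)$.

In each option, $\mathrm E[g(\mathrm{Poi}(\lambda))]+\pi_j(\lambda)h_\theta(\lambda)=\lambda e^{-\lambda}\psi_\theta(\lambda)$, and so $\mathrm E[Z^\circ(\theta)]=\Phi(\theta)$.

The algorithm evaluates $q$ elements, drawn uniformly and with replacement among those seen exactly $j$ times. It obtains $Z(\theta)$ by replacing the last sum in $Z^\circ(\theta)$ with $F_j$ times the average of $h_\theta$ over the rates of these elements. If $F_j=0$, then that sum is empty and no query is made. In all options, $Z(\theta)$ is non-decreasing in $\theta$ for every outcome of the sample and the queries.

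**Claim 2.2.5** (small $\theta$): *Consider a high or low scale with $\theta<\theta^*$, and an available option. Then $\mathrm E|Z(\theta)-\Phi|\le\Gamma/100$, provided that $q$ is at least a sufficiently large constant times $(u+\epsilon)\epsilon/\delta^2$ in Option I, $u^2/\delta^2$ in Option II, and $(u+\epsilon)v/\delta^2$ in Option III.*

Proof: Let $G=\sum_i\mathrm E[g(N_i)^2]$ and $H=\sum_i\pi_j(\lambda_i)h_\theta(\lambda_i)^2$. Given the sample, $Z-Z^\circ$ has mean zero and variance at most $(F_j/q)\sum_{i:N_i=j}h_\theta(\lambda_i)^2$. By the Cauchy–Schwarz inequality, Eqs. (4)–(5), and $\theta\le1$,
$$\mathrm E|Z-Z^\circ|\le\sqrt{\mathrm E[F_j]\cdot H/q},\qquad\mathrm{Var}[Z^\circ]=O(r\delta s+G+H).\tag{6}$$
We have $M\le rKt=O(rm)$, and the expected number of distinct elements in the sample is at most $s$. Hence, Eqs. (4)–(5) also yield
$$\mathrm E[F_1]=O(r(u+\epsilon)s),\qquad\mathrm E[F_2]\le\sum_i\Pr[N_i\ge2]=O(rus).$$

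In Option I, $G=0$ and $H\le\Phi=O(r\epsilon s)$.

In Option II, $m=us$ and $u\le\epsilon$. Thus $G=\mathrm E[F_1]=O(r\epsilon s)$ and $H\le2M=O(rus)$.

In Option III, $\theta\le x$, and so $0\le\psi_x-\psi_\theta\le\psi_x\cdot(1-\psi_\theta)$. Together with Lemma 2.1, this gives $|h_\theta(\lambda)|\le5e^{\lambda/2}\psi_x(\lambda)\min(\lambda/\theta,1)$. Since $\lambda\psi_x(\lambda)^2\le x$, we get $H\le25xM=O(rm/L)=O(rvs)$. Furthermore, $G=O(r\epsilon s+e^{2k}rus)$, and by the definition of $L$,
$$e^{2k}us\le(\delta s)^2\cdot\frac{e^{L/2}}{e^L-2}.$$

In all cases $\mathrm{Var}[Z^\circ]=O(1/C+e^{-L_0/2})\cdot r(\delta s)^2\le(\Gamma/200)^2$. For the stated values of $q$, the first bound in Eq. (6) is at most $\Gamma/200$. ■

*Conclusion.* Among the scales with $\theta<\theta^*$, consider the least high scale and the greatest low scale, if they exist. By Markov's inequality, with probability at least $0.98$ the algorithm errs at neither. By monotonicity, it then errs at no scale with $\theta<\theta^*$. So the overall success probability exceeds $2/3$.

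We use the cheapest available option. The better of Options I and II makes $O(u\cdot\min(u,\epsilon)/\delta^2)$ queries, which is $O(u^2/\delta^2)$. If Option III is available, it makes $O((u+\epsilon)v/\delta^2)$ queries. If it is not, then $v\ge\min(u,\epsilon)/L_0$, and the first two options already achieve the latter bound. Hence $O(q^*(s,m))$ queries suffice, where rounding is harmless because $q^*\ge1$ by Eq. (3). ■

## 3 The Lower Bound

We start with the perturbation. It annihilates low-degree polynomials, and its weights decay quickly.

**Lemma 3.1** (rapidly decaying weights): *For an integer $k\ge1$, let $V=\{0,\frac1{100},\frac1{10}\}\cup\{1,4,9,\ldots,k^2\}$. There are real numbers $(w_z)_{z\in V}$, with $w_0=1$, such that:*

1. *$\sum_zw_zp(z)=0$ for every polynomial $p$ of degree at most $k$.*
2. *$\sum_{z\ne0}\max(w_z,0)\le0.15$ and $\sum_{z\ne0}|w_z|\le1.3$.*
3. *$\sum_z|w_z|(1+z)e^{z/(2k)}=O(1)$.*

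**Proof:** For $z\ne0$, let $w_z=-\prod_{y\in V\setminus\{0,z\}}\frac y{y-z}$. Part 1 is Lagrange interpolation at 0. We have $w_{1/100}<0$ and
$$0<w_{1/10}=\frac19\prod_{l=1}^k\Big(1-\frac1{10l^2}\Big)^{-1}\le\frac{1}{9\cdot(1-\pi^2/60)}<0.14.$$
For $j\in[k]$,
$$\prod_{l\in[k]\setminus\{j\}}\frac{l^2}{|l^2-j^2|}=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}=2\prod_{l=1}^j\Big(1-\frac j{k+l}\Big)\le2e^{-j^2/(2k)}.$$
The two fractional nodes contribute a further factor of at most $1/(891j^4)$, and so $|w_{j^2}|\le e^{-j^2/(2k)}/(400j^4)$. This gives the first bound of Part 2. The second bound follows from $\sum_zw_z=0$, and Part 3 follows from these estimates. ■

**Theorem 3.2** (the lower bound): *There is a universal constant $C_1$ such that the following holds. Suppose that $s$ and $m$ satisfy Eq. (2), that $n\ge Cbm$, and that $f\cdot C_1m<n/100$. If an $(s/2,q)$-algorithm is an $f$-factor approximator for the distributions in $\mathcal C_n$ that are over $[\lfloor bn\rfloor]$, then $q=\Omega(q^*(s,m))$.*

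**Proof:** Let $\alpha>0$ be a sufficiently small constant. We choose $C_1$ after $\alpha$, and $C$ after both. Within this proof, the asymptotic notation hides no dependence on $\alpha$. Set $k=\lceil L/\alpha\rceil$ and $x=\alpha/k$, take $V$ and $w$ from Lemma 3.1, and define the rates
$$\lambda_z=\frac{10\delta s}n+xz\qquad(z\in V).$$
By Eq. (3), $\lambda_0\le10/(CbL)$. Consequently,
$$\frac{\alpha^2}{2L}\le x\le\min(\alpha,1/L),\qquad\lambda_0\le x,\qquad\epsilon\lambda_0\le\alpha u.\tag{7}$$
Since $\lambda_z\le x(1+z)$, Lemma 3.1 gives
$$\sum_z|w_z|e^{\lambda_z}=O(1),\qquad\sum_z|w_z|\lambda_ze^{\lambda_z}=O(x).\tag{8}$$

For $\sigma\in\{0,1\}$, we now specify the expected mass $\mu_z^\sigma$ of the elements of rate $\lambda_z$. Let
$$\mu_0^0=\max(0,\epsilon_1-\delta/10),\qquad\mu_0^1=\epsilon+\delta/5,\qquad\delta'=\mu_0^1-\mu_0^0\in[1.2\delta,1.3\delta].$$
For $z\ne0$, let
$$\mu_z^0=\frac{v|w_z|}{10}+\delta'\max(-w_z,0),\qquad\mu_z^1=\frac{v|w_z|}{10}+\delta'\max(w_z,0).$$
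For every $z\in V$, including $z=0$, we have
$$\mu_z^1-\mu_z^0=\delta'w_z,\qquad\mu_z^1\ge v|w_z|/10.\tag{9}$$
In particular, $\sum_z\mu_z^0=\sum_z\mu_z^1\le0.6+0.05\cdot1.3+0.65\cdot0.15<0.77$. Also, $\mu_z^\sigma\le1.4v|w_z|$ for $z\ne0$, because $\delta\le v$.

**Construction 3.2.1** (experiment $\sigma$): *Generate the first three groups of elements independently, and then add the fourth.*

1. *Core: for each $z\in V$, take $\mathrm{Poi}(s\mu_z^\sigma/\lambda_z)$ elements of rate $\lambda_z$. Those with $z=0$ are called light.*
2. *Decoys: take $\mathrm{Poi}(\alpha us)$ elements, with independent exponential rates of mean 1.*
3. *Blur: take $\mathrm{Poi}(us/10)$ elements, with independent exponential rates of mean 1.*
4. *Sink: take one element of rate $\max(0,s-\Lambda)$, where $\Lambda$ is the total rate of the other elements.*

*An element of rate $\lambda$ appears $\mathrm{Poi}(\lambda)$ times in the sample, and a query to it is answered by $\lambda/s$. The elements that appear get distinct random labels in $[\lfloor bn\rfloor]$, and the sample is presented in random order. The experiment aborts if there are too few labels.*

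If $\Lambda\le s$ and there are at most $bn$ elements, then this is exactly access to a randomly labeled distribution $\mathcal D_\sigma$ over $[\lfloor bn\rfloor]$, with $\mathrm{Poi}(s)$ samples.

We call the core elements and the decoys *main* elements, and denote their total rate by $\Lambda'$. The mean of $\Lambda'$ does not depend on $\sigma$. By Eqs. (3), (7) and (8),
$$\mathrm{Var}[\Lambda']=\sum_zs\mu_z^\sigma\lambda_z+2\alpha us=O(\epsilon s\lambda_0+vsx+\alpha us)=O(\alpha us).\tag{10}$$

**Claim 3.2.2** (the effective support sizes): *In experiment $\sigma$, with probability at least $0.99$, the distribution $\mathcal D_\sigma$ is well defined, belongs to $\mathcal C_n$, and satisfies $\mathtt{ess}_{\epsilon_1}(\mathcal D_\sigma)\le C_1m$ if $\sigma=0$, and $\mathtt{ess}_{\epsilon_2}(\mathcal D_\sigma)\ge n/100$ if $\sigma=1$.*

Proof: We use three events.

- We have $\mathrm E[\Lambda]\le0.9s$ and $\mathrm{Var}[\Lambda]=O(s)$. So $\Lambda\le s$, except with probability $O(1/s)$.
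- Since $\lambda_z\ge x/100$ for $z\ne0$, the expected number of non-light elements is $O(vs/x+us+1)=O(m/\alpha^2)$. So there are at most $C_1m$ of them, except with probability $0.001$.
- Each light element has mass $10\delta/n$, so the total light mass has mean $\mu_0^\sigma$ and variance at most $12\epsilon\delta/n$. It is within $\delta/10$ of its mean, except with probability $O(b/n)$.

Assume that all three events hold. Then there are at most $C_1m+0.13bn\le bn$ elements. For $\sigma=0$, the light mass is at most $\epsilon_1$ (it is zero if $\mu_0^0=0$), and hence $\mathtt{ess}_{\epsilon_1}(\mathcal D_0)\le C_1m\le n$.

For $\sigma=1$, the light mass lies in $[\epsilon_2+0.1\delta,\ \epsilon_1+1.3\delta]$. Covering mass $1-\epsilon_2$ therefore requires at least $n/100$ light elements, whereas $C_1m+\lceil0.13n\rceil\le n$ elements cover mass $1-\epsilon_1$. ■

The sink reveals $\Lambda$, which might encode the composition of the core. Define the *modified experiment* by replacing $\Lambda'$ with $\mathrm E[\Lambda']$ in the formula for the rate of the sink, while changing nothing else.

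**Claim 3.2.3** (the sink is harmless): *For each $\sigma$, the views of any algorithm in the original and modified experiments are at variation distance at most $0.01$.*

Proof: Let $U$ be the total rate of the blur elements that do not appear in the sample. By Poisson splitting, $U$ is independent of the main elements, of the blur elements that do appear, and of the counts of all these elements.

The rates of the unseen blur elements form a Poisson process of intensity $(us/10)e^{-2\lambda}d\lambda$. So $U$ is a sum of $J\sim\mathrm{Poi}(us/20)$ independent exponentials of mean $1/2$. Since $us\ge\delta s\ge C$, we have $J\ge us/40$ except with probability $O(1/C)$. Given such a $J$, the variable $U$ has a Gamma density, which is unimodal with maximum $O(1/\sqrt{us})$.

Shifting a unimodal density by $y$ moves it, in variation distance, by at most $|y|$ times its maximum. Hence $U$ and $U+y$ are at distance $O(|y|/\sqrt{us}+1/C)$.

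Now condition on the main elements, the seen blur elements, and their counts. The two experiments differ only in using $U+\Lambda'$ or $U+\mathrm E[\Lambda']$. Averaging over the conditioning and using Eq. (10), their distance is $O(\sqrt\alpha+1/C)$. ■

In the modified experiment, the rates and counts of the sink and of the seen blur elements are independent of the main elements, and their joint law does not depend on $\sigma$. We may thus give them to the algorithm for free, and consider only the main elements.

The rates of the main elements seen exactly $j$ times form a Poisson process, and these processes are independent for different $j$. The intensity $\nu_j^\sigma$ of this process has an atom of weight $s\mu_z^\sigma\pi_j(\lambda_z)/\lambda_z$ at each $\lambda_z$, and a continuous part $\alpha us\cdot e^{-\lambda}\pi_j(\lambda)d\lambda$. Its total weight, denoted $A_j^\sigma$, satisfies
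$$A_j^\sigma\ge\alpha us\cdot2^{-j-1},\qquad A_1^1\ge\alpha us/4+\epsilon se^{-\lambda_0}=\Omega(\alpha(u+\epsilon)s).\tag{11}$$
Thus the numbers $F_j$ of main elements seen exactly $j$ times are independent $\mathrm{Poi}(A_j^\sigma)$ variables. Given these numbers, the rates are independent, and an element seen $j$ times has its rate distributed as $\bar\nu_j^\sigma=\nu_j^\sigma/A_j^\sigma$.

For finite measures, let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be their Hellinger distance. Recall that two probability measures have *affinity* $a=\int\sqrt{d\nu\,d\nu'}=1-h^2/2$, and variation distance at most $\sqrt{1-a^2}$. We shall also use the inequality $\pi_j(\lambda)\le2^{-j}e^\lambda$.

**Claim 3.2.4** (the sample reveals little): *The laws of $(F_j)_{j\ge1}$ for $\sigma=0$ and $\sigma=1$ are at variation distance at most $0.01$.*

Proof: Let $d_j=\sum_zw_z\pi_j(\lambda_z)$. By Eq. (9), $A_j^1-A_j^0=\delta's\cdot d_{j-1}/j$, and by Eq. (8), $|d_j|=O(2^{-j})$.

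Expand $\pi_j(\lambda)=\sum_{l\ge j}(-1)^{l-j}\binom lj\lambda^l/l!$. Since $\lambda_z$ is affine in $z$, Lemma 3.1 cancels all terms of $d_j$ that have $l\le k$. Using $\lambda_z\le2\alpha k$ and $l!\ge(l/e)^l$, we get
$$\sum_{j\ge0}|d_j|\le\sum_z|w_z|\sum_{l>k}\frac{(2\lambda_z)^l}{l!}=O(2^{-k}).$$
Together with Eq. (11) and $\delta^2s/u\le e^L$, this gives
$$S\stackrel{\rm def}=\sum_{j\ge1}\frac{(A_j^1-A_j^0)^2}{A_j^1}=O\Big(\frac{\delta^2s}{\alpha u}\Big)\sum_{j\ge0}2^jd_j^2=O\Big(\frac{e^L\cdot2^{-L/\alpha}}\alpha\Big).$$
Since $L\ge\ln2$, we have $S\le10^{-4}$ for sufficiently small $\alpha$. The two product laws have affinity $\exp\big(-\frac12\sum_j(\sqrt{A_j^1}-\sqrt{A_j^0})^2\big)\ge e^{-S/2}$, so their distance is at most $\sqrt S$. ■

**Claim 3.2.5** (each query reveals little): *For every $j\ge1$, it holds that $h(\bar\nu_j^0,\bar\nu_j^1)^2=O\big(1/(\alpha\cdot q^*(s,m))\big)$.*

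Proof: Nonzero vectors $y,y'$ satisfy $\big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\big\|\le\frac{2\|y-y'\|}{\|y'\|}$. The continuous parts of $\nu_j^0$ and $\nu_j^1$ coincide, and Eq. (9) gives $(\sqrt{\mu_z^1}-\sqrt{\mu_z^0})^2=O(\delta^2|w_z|/v)$. Hence
$$h(\bar\nu_j^0,\bar\nu_j^1)^2\le\frac{4\,h(\nu_j^0,\nu_j^1)^2}{A_j^1}=O\Big(\frac{\delta^2s}{v\,A_j^1}\Big)\cdot\sum_z|w_z|\frac{\pi_j(\lambda_z)}{\lambda_z}.$$

For $j=1$, the sum is $O(1)$. By Eq. (11), the bound is $O(\delta^2/(\alpha(u+\epsilon)v))$, as required.

For $j\ge2$, we have $\pi_j(\lambda)/\lambda\le\lambda\pi_{j-2}(\lambda)\le2^{2-j}\lambda e^\lambda$, so the sum is $O(2^{-j}x)$ by Eq. (8). By Eq. (11), the bound is $O(\delta^2x/(\alpha uv))$. It remains to check that $uv/x\ge\delta^2q^*(s,m)/2$. If $v=m/(sL)$, then $v\ge u/L\ge ux$, and so $uv/x\ge u^2$. Otherwise $v=\epsilon$, and $uv/x\ge u\epsilon\ge\frac12\min(u^2,(u+\epsilon)\epsilon)$. ■

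*Conclusion.* We may assume that the algorithm receives its entire sample first and never repeats a query. In the modified experiment, fix the numbers $(F_j)_j$, the free information, the labels, the order of the sample, and the coins of the algorithm.

Whatever the previous answers were, the next query is to a fresh element, whose rate has law $\bar\nu_j^\sigma$ for a known $j$. Let $\eta=\sup_jh(\bar\nu_j^0,\bar\nu_j^1)^2$. By induction on the number of queries, the two laws of the sequence of answers have affinity at least $(1-\eta/2)^q$. Their variation distance is therefore at most $\sqrt{q\eta}$.

Suppose that $q$ is at most a sufficiently small constant times $\alpha\cdot q^*(s,m)$. Then $\sqrt{q\eta}\le0.01$ by Claim 3.2.5. Adding the bounds of Claims 3.2.3 and 3.2.4, the views in the two original experiments are at distance at most $0.04$.

On the other hand, a sample of size $\mathrm{Poi}(s)$ contains at least $s/2$ samples, except with probability $O(1/s)$. By Claim 3.2.2 and $f\cdot C_1m<n/100$, an approximator outputs a value below $n/100$ with probability at least $2/3-0.02$ in experiment 0. It does so with probability at most $1/3+0.02$ in experiment 1. This is a contradiction. ■

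**Deriving Theorem 1.3.** The upper bounds follow by applying Theorem 2.2 with $s/2$ in place of $s$. For the lower bound, apply Theorem 3.2 with $2s$ in place of $s$ and with $n/(101C_1f)$ in place of $m$. Its hypotheses hold when $f\ge C_0b$, provided that $C_0$ is large enough and $c_0$ is small enough. These substitutions change $q^*$ by only a constant factor. ■

**Deriving Corollary 1.4.** Here $b=O(1)$. In the range of Part 1, Eq. (3) gives $v=\Theta(\epsilon)$ and $u=\Omega(\epsilon)$, and so $q^*=\Theta(\min(1/\epsilon,\,m/(\epsilon s)))$. Let $s_0=m/(\epsilon(q+\ln m))$.

If $s$ is a sufficiently small constant multiple of $s_0$, then Part 1 demands more than $q$ queries. (The condition $s\ge C_0\epsilon/\delta^2$ holds because $q+\ln m$ is a sufficiently small fraction of $m$.) Now let $s$ be a sufficiently large constant multiple of $s_0$. If Part 1 applies, then $q\ge\ln m$ and $q$ queries suffice. Otherwise, by Part 2, $O(s)$ samples suffice with no queries. ■

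**Deriving Corollary 1.5.** Every distribution over $[n]$ is in $\mathcal C_n$, so Part 2 gives the upper bound. For the lower bound, apply Part 1 to $\mathcal C_{n/b}$ with $f=n^c$. The hard distributions are then over $[n]$, and a budget that is a small constant multiple of $n^{1-c}/\log n$ forces $q>0$. ■
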